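\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A short proof of the Central Limit Theorem for the modified wavelet variation of Hermite processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Loosveldt and Tudor proved a multidimensional Central Limit Theorem, with a Wasserstein rate, for a modified wavelet variation of the Hermite process. They deduced that an estimator of the Hurst parameter is strongly consistent and asymptotically normal. We give a short proof of these results, with the same rate and without Malliavin calculus. Distant pieces of the process are coupled with independent copies of the process itself, which reduces the problem to one fixed sequence of i.i.d.\ random vectors.
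\end{abstract}

\section{Introduction}

Self-similarity of index $H$ means that speeding up a process by a factor $a>0$ has the same effect on its law as multiplying it by $a^H$. Hermite processes are standard examples. Fix an integer $q\geq1$ and $H\in(\frac12,1)$, and put
\[
\alpha=\frac{1-H}{q}.
\]
Writing $I_q$ for the $q$-fold Wiener--It\^o integral against a two-sided Brownian motion $B$, the Hermite process with these parameters is
\begin{equation}\label{Z}
Z_t=I_q(L_t),\qquad L_t(y_1,\dots,y_q)=c_{q,H}\int_0^t\prod_{i=1}^q(u-y_i)_+^{-\frac12-\alpha}\,du,\qquad t\geq0,
\end{equation}
where $c_{q,H}>0$ is fixed by $\E[Z_1^2]=1$. The case $q=1$ is fractional Brownian motion. We only use the basic properties of this process, for which see \cite{Tudor}: the kernel $L_t$ lies in $L^2(\R^q)$, the process is $H$-self-similar with stationary increments, and $Z_1$ has moments of all orders. We always take continuous versions.

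For $q\geq2$, the usual estimators of $H$, built from all the increments or all the wavelet coefficients at a given scale, have non-Gaussian fluctuations \cite{BT,CTV}. Ayache and Tudor \cite{AT} recovered a Gaussian limit by keeping a small number of well-separated increments. They relied on a splitting of increments due to Ayache \cite{A}, which Daw and Loosveldt \cite{DL} adapted to wavelet coefficients. Loosveldt and Tudor \cite{LT} then obtained the wavelet-based results which concern us here. More recently, Ayache, Loosveldt and Tudor \cite{ALT} treated weighted power variations.

The proofs in \cite{AT,LT,ALT}, which are the only ones we know for these variations, share one scheme. The kernels are truncated so that the summands become independent. Truncation changes their law, so their moments have to be compared with the original ones. Normal approximation is then carried out by Stein--Malliavin calculus. In \cite{LT}, this involves the \"Ust\"unel--Zakai criterion, results on strong independence, the product formula and bounds on contractions.

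Our purpose is to prove the three theorems of \cite{LT} without any of these steps. We resample the remote past of the Brownian motion instead of deleting it. The summands then become independent \emph{and keep exactly their law}, which after scaling does not depend on the resolution. The limiting covariance is thus the covariance of a single summand, and no moment asymptotics are needed. Asymptotic normality follows from the ordinary Central Limit Theorem (CLT), and the rate from its quantitative form, which we prove in full. The limiting covariance need not be invertible, whereas the multidimensional Stein--Malliavin bound quoted in \cite{LT} assumes that it is.

The ingredients have precedents. The kernel estimate of Lemma \ref{tail} goes back to \cite{A}; see also \cite[Lemma 1]{LT}, and \cite[Lemma 1]{ALT}, whose proof uses the same pointwise bound as ours. Replacing remote innovations by independent copies is a known device for weakly dependent time series \cite{BHS,HK}. The quantitative CLT of Lemma \ref{iid} was obtained by Rai\v{c} \cite{Raic} through Stein's method (see also Bonis \cite{Bonis}); we derive it by the classical method of Lindeberg and Bergstr\"om \cite{Berg}. The last step, from the variation to the estimator, follows \cite{LT}. Our contribution is the coupling for Hermite processes and the short proof it allows.

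Section \ref{s2} constructs the coupling. Section \ref{s3} deduces the CLT for the modified wavelet variation, that is, Theorems 1 and 2 of \cite{LT}. Section \ref{s4} bounds the discretization error by Minkowski's inequality, in place of the covariance expansions of \cite{LT}. Section \ref{s5} treats the estimator and gives Theorem 3 of \cite{LT}. The Appendix contains the quantitative CLT for i.i.d.\ vectors.

\section{The wavelet coefficients and a coupling}\label{s2}

Throughout, $\Psi:\R\to\R$ is a nonzero $C^1$ function, supported in $[0,1]$, with $\int\Psi=0$. We write $\|\cdot\|_2$ for the norm of $L^2(\Omega)$ and $|\cdot|$ for the Euclidean norm. The constant $C$ may change from line to line. It depends only on $q,H,\Psi$ and on the parameters $d,\beta,\gamma$ of Section \ref{s3}.

The wavelet coefficient at scale $a>0$ and position $k\geq0$ is
\[
c(a,k)=\sqrt a\int_0^1\Psi(x)Z_{a(k+x)}\,dx=\sqrt a\int_0^1\Psi(x)\big(Z_{a(k+x)}-Z_{ak}\big)\,dx .
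\]
The second expression shows that it has the law of $a^{H+1/2}c(1,0)$. Hence
\begin{equation}\label{var}
\E[c(a,k)^2]=a^{2H+1}C_\Psi(H),\qquad C_\Psi(H)=-\frac12\iint\Psi(x)\Psi(y)|x-y|^{2H}dx\,dy .
\end{equation}
Since $|x|^{2H}$ is a positive multiple of $\int_\R(1-\cos\omega x)|\omega|^{-1-2H}d\omega$, the number $C_\Psi(H)$ is a positive multiple of $\int_\R|\widehat\Psi(\omega)|^2|\omega|^{-1-2H}d\omega$. In particular $C_\Psi(H)>0$.

We first check that the remote past contributes little to $(Z_t)_{t\in[0,1]}$.

\begin{lemma}\label{tail}
Let $T\geq2$, $J=(1-T,1]$ and $R_t=L_t\one_{\R^q\setminus J^q}$. Then $\|R_t\|_{L^2(\R^q)}\leq CT^{-\alpha}$ for all $t\in[0,1]$.
\end{lemma}

\begin{proof}
We have $0\leq L_t\leq L_1$, and $L_1(y)=0$ if some $y_i>1$. For $y_1<0$, bounding the first factor in \eqref{Z} by its value at $u=0$ gives
\[
L_1(y)\leq c_{q,H}|y_1|^{-\frac12-\alpha}\int_0^1\prod_{i=2}^q(u-y_i)_+^{-\frac12-\alpha}\,du .
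\]
The last integral equals $1$ if $q=1$. Otherwise it is a multiple of the Hermite kernel of order $q-1$ and Hurst parameter $1-(q-1)\alpha\in(H,1)$, so it belongs to $L^2(\R^{q-1})$. By the symmetry of $L_1$,
\[
\|R_t\|_{L^2(\R^q)}^2\leq q\int_{\{y_1\leq1-T\}}L_1(y)^2\,dy\leq C\int_{T-1}^\infty r^{-1-2\alpha}\,dr\leq CT^{-2\alpha}.\qedhere
\]
\end{proof}

The next lemma is the key step.

\begin{lemma}\label{coupling}
For each $T\geq2$, one can define on the same probability space Hermite processes $Z,Z^1,Z^2,\dots$, all with parameters $(q,H)$, such that $Z^1,Z^2,\dots$ are mutually independent and
\[
\|Z_{\ell T+t}-Z_{\ell T}-Z^\ell_t\|_2\leq CT^{-\alpha}\qquad\text{for all }\ell\geq1,\ t\in[0,1].
\]
\end{lemma}

\begin{proof}
Take independent two-sided Brownian motions $B^\ell$, $\ell\in\mathbb Z$, with multiple integrals $I_q^\ell$. The intervals $\ell T+J$ partition $\R$. Let $B$ be the continuous process with $B_0=0$ whose increments on $\ell T+J$ are those of $B^\ell$ on $J$. It is again a two-sided Brownian motion. Put $Z_t=I_q(L_t)$ and $Z^\ell_t=I^\ell_q(L_t)$.

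Fix $\ell\geq1$ and write $\tau f(y)=f(y_1-\ell T,\dots,y_q-\ell T)$. If $f\in L^2(\R^q)$ vanishes outside $J^q$, then $I_q(\tau f)=I_q^\ell(f)$. Indeed, when $f$ is the indicator of a product of disjoint subintervals of $J$, both sides are the same product of Brownian increments, and such indicators span a dense subspace of $L^2(J^q)$. We apply this to $f=L_t-R_t$. Since $L_{\ell T+t}-L_{\ell T}=\tau L_t$ by \eqref{Z}, we get
\[
Z_{\ell T+t}-Z_{\ell T}-Z_t^\ell=I_q(\tau L_t)-I_q^\ell(L_t)=I_q(\tau R_t)-I_q^\ell(R_t).
\]
By the isometry of multiple integrals, both terms on the right have norm $\sqrt{q!}\,\|R_t\|_{L^2(\R^q)}$. Lemma \ref{tail} concludes.
\end{proof}

\section{Normal approximation of the modified wavelet variation}\label{s3}

\subsection{The selected coefficients and their variation}

We recall the definitions of \cite{LT}. Fix an integer $d\geq1$ and reals $0<\gamma<\beta<1$. For $N\geq1$, with $[\cdot]$ the integer part, let
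\[
T_N=2^{[N^\beta]},\qquad n_N=\min\big(2^{[N^\gamma]},2^{N-[N^\beta]}\big).
\]
The index set called $\mathcal L_{N,\gamma}$ in \cite{LT} is $\{1,\dots,n_N\}$. The inequalities $\gamma<\beta<1$ give
\begin{equation}\label{sizes}
n_N=2^{[N^\gamma]}\ \text{ for large }N,\qquad n_NT_N^{-\alpha}\leq C,\qquad n_NT_N=2^{o(N)}.
\end{equation}
For $1\leq M\leq d$ and $1\leq\ell\leq n_N$, the selected coefficients and the modified wavelet variation are
\[
A_M(\ell,N)=c\Big(\frac1{M2^N},\,\ell MT_N\Big),\qquad
V_{N,M}=\frac1{\sqrt{n_N}}\sum_{\ell=1}^{n_N}\left(\frac{A_M(\ell,N)^2}{\E[A_M(\ell,N)^2]}-1\right).
\]
We study the vector $V_N=(V_{N,1},\dots,V_{N,d})$ in the Wasserstein distance
\[
d_W(F,F')=\sup\big\{|\E[h(F)]-\E[h(F')]|\ :\ h\text{ is $1$-Lipschitz}\big\}.
\]
This distance depends only on the two laws, is at most $\E|F-F'|$, and controls convergence in distribution.

\subsection{Comparison with an i.i.d.\ sum}

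For a continuous path $z$, set
\[
\Phi_M(z)=\frac{M^H}{\sqrt{C_\Psi(H)}}\int_0^1\Psi(x)\,z_{x/M}\,dx .
\]
Then $\Phi_M(Z)=c(M^{-1},0)/\|c(M^{-1},0)\|_2$ by \eqref{var}, and this variable has moments of all orders by Minkowski's inequality. The vector
\[
Y=\big(\Phi_M(Z)^2-1\big)_{1\leq M\leq d}
\]
is therefore centred, satisfies $\E|Y|^3<\infty$, and has covariance matrix $K$ given by
\begin{equation}\label{K}
K_{M_1,M_2}=\frac{(M_1M_2)^{2H+1}\,\E\big[c(M_1^{-1},0)^2c(M_2^{-1},0)^2\big]}{C_\Psi(H)^2}-1 .
\end{equation}
By scaling, all the diagonal entries equal $K_{\Psi,H}=\E[c(1,0)^4]/C_\Psi(H)^2-1$.

We shall twice use the following consequence of the Cauchy--Schwarz inequality:
\begin{equation}\label{CS}
\|\xi\|_2=1\ \text{ and }\ \|\xi-\eta\|_2\leq\varepsilon\quad\Longrightarrow\quad\E|\xi^2-\eta^2|\leq\varepsilon(2+\varepsilon).
\end{equation}

\begin{prop}\label{compare}
Let $Y_1,Y_2,\dots$ be independent copies of $Y$. For all $N\geq1$,
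\[
d_W\Big(V_N,\ \frac1{\sqrt{n_N}}\sum_{\ell=1}^{n_N}Y_\ell\Big)\leq C\sqrt{n_N}\,T_N^{-\alpha}.
\]
\end{prop}

\begin{proof}
By \eqref{var},
\[
\frac{A_M(\ell,N)}{\|A_M(\ell,N)\|_2}=\frac{M^H}{\sqrt{C_\Psi(H)}}\int_0^1\Psi(x)\,2^{NH}Z_{2^{-N}(\ell T_N+x/M)}\,dx .
\]
By self-similarity and $\int\Psi=0$, this family has, jointly in $(M,\ell)$, the law of
\[
\xi_{M,\ell}=\Phi_M\big(Z_{\ell T_N+\,\cdot}-Z_{\ell T_N}\big).
\]
Only laws matter here, so we may take the process $Z$ of Lemma \ref{coupling} with $T=T_N$, and $Y_\ell=(\Phi_M(Z^\ell)^2-1)_M$. That lemma and Minkowski's inequality give $\|\xi_{M,\ell}-\Phi_M(Z^\ell)\|_2\leq CT_N^{-\alpha}$. Hence $\E|\xi_{M,\ell}^2-\Phi_M(Z^\ell)^2|\leq CT_N^{-\alpha}$ by \eqref{CS}. It remains to sum over $M$ and $\ell$ and to divide by $\sqrt{n_N}$.
\end{proof}

\subsection{The Central Limit Theorem and its rate}

\begin{theorem}\label{clt}
As $N\to\infty$, the vector $V_N$ converges in distribution to $\mathcal N(0,K)$, with $K$ given by \eqref{K}. More precisely,
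\[
d_W\big(V_N,\mathcal N(0,K)\big)\leq C\,2^{-[N^\gamma]/2}.
\]
In particular, $d_W\big(V_{N,M},\mathcal N(0,K_{\Psi,H})\big)\leq C\,2^{-[N^\gamma]/2}$ for each $M=1,\dots,d$.
\end{theorem}

\begin{proof}
Proposition \ref{compare}, Lemma \ref{iid} in the Appendix and \eqref{sizes} give
\[
d_W\big(V_N,\mathcal N(0,K)\big)\leq C\sqrt{n_N}\,T_N^{-\alpha}+\frac C{\sqrt{n_N}}\leq C\,2^{-[N^\gamma]/2}.
\]
The last assertion follows because coordinate maps are $1$-Lipschitz.
\end{proof}

\section{The discretized wavelet variation}\label{s4}

With $a=(M2^N)^{-1}$ and $k=\ell MT_N$, the computable substitute for $A_M(\ell,N)$ used in \cite{LT} is the Riemann sum
\[
E_M(\ell,N)=\frac{\sqrt a}{2^N}\sum_{j=1}^{2^N}\Psi(j2^{-N})\,Z_{a(k+j2^{-N})}.
\]
The corresponding variation $\widehat V_N$ has coordinates
\[
\widehat V_{N,M}=\frac1{\sqrt{n_N}}\sum_{\ell=1}^{n_N}\left(\frac{E_M(\ell,N)^2}{\E[A_M(\ell,N)^2]}-1\right).
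\]

\begin{prop}\label{discrete}
For all $N\geq1$, we have $\E|\widehat V_N-V_N|\leq C\sqrt{n_N}\,2^{-NH}$.
\end{prop}

\begin{proof}
Put $F(x)=a^{-H}\Psi(x)Z_{a(k+x)}$ and recall that $\|Z_t-Z_s\|_2=|t-s|^H$. If $x,x'\in[0,1]$ and $|x-x'|\leq2^{-N}$, then
\[
\|F(x)-F(x')\|_2\leq\|\Psi'\|_\infty2^{-N}(k+1)^H+\|\Psi\|_\infty2^{-NH}\leq C2^{-NH},
\]
because $k\leq d\,n_NT_N=2^{o(N)}$ and $H<1$. By \eqref{var} and Minkowski's inequality,
\[
\frac{\|A_M(\ell,N)-E_M(\ell,N)\|_2}{\|A_M(\ell,N)\|_2}\leq C\sum_{j=1}^{2^N}\int_{(j-1)2^{-N}}^{j2^{-N}}\|F(x)-F(j2^{-N})\|_2\,dx\leq C2^{-NH}.
\]
Now apply \eqref{CS}, sum over $M$ and $\ell$, and divide by $\sqrt{n_N}$.
\end{proof}

\begin{corollary}\label{cor}
We have $d_W\big(\widehat V_N,\mathcal N(0,K)\big)\leq C\,2^{-[N^\gamma]/2}$. Moreover, for every $\theta>0$, $n_N^{-\theta}\widehat V_N\to0$ almost surely.
\end{corollary}

\begin{proof}
Since $n_N2^{-NH}\leq C$, the bound follows from Theorem \ref{clt} and Proposition \ref{discrete}. The test function $h(x)=|x|$ then shows that $\E|\widehat V_N|$ is bounded. As $\sum_Nn_N^{-\theta}<\infty$, the series $\sum_Nn_N^{-\theta}|\widehat V_N|$ has finite expectation, so its terms tend to $0$ almost surely.
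\end{proof}

\section{Application to the Hurst parameter}\label{s5}

Assume that $d\geq2$. The estimator of \cite{LT} comes from the least-squares regression of $\log\widehat S_{N,M}$ on $\log(M2^N)$, $M=1,\dots,d$, where
\[
\widehat S_{N,M}=\frac1{n_N}\sum_{\ell=1}^{n_N}E_M(\ell,N)^2 .
\]
The slope estimates $-(2H+1)$. With $m=\frac1d\sum_{j=1}^d\log j$, this leads to
\begin{equation}\label{est}
\widehat H_N=-\frac12\sum_{M=1}^dw_M\log\widehat S_{N,M}-\frac12,\qquad w_M=\frac{\log M-m}{\sum_{j=1}^d(\log j-m)^2}.
\end{equation}
We set $\widehat H_N=0$ if some $\widehat S_{N,M}$ vanishes.

\begin{theorem}\label{main}
As $N\to\infty$, we have $\widehat H_N\to H$ almost surely, and
\[
\sqrt{n_N}\,\big(H-\widehat H_N\big)\longrightarrow\mathcal N(0,\sigma^2)\quad\text{in distribution, where }\ \sigma^2=\tfrac14\,w^TKw .
\]
\end{theorem}

\begin{proof}
By \eqref{var},
\[
\widehat S_{N,M}=C_\Psi(H)\,(M2^N)^{-(2H+1)}\Big(1+\frac{\widehat V_{N,M}}{\sqrt{n_N}}\Big).
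\]
We work on the event $\{|\widehat V_N|=o(n_N^{1/4})\}$, which has probability one by Corollary \ref{cor}. On this event all the $\widehat S_{N,M}$ are positive for large $N$. Using $\sum_Mw_M=0$ and $\sum_Mw_M\log M=1$, and then $\log(1+x)=x+O(x^2)$, we find
\[
H-\widehat H_N=\frac12\sum_{M=1}^dw_M\log\Big(1+\frac{\widehat V_{N,M}}{\sqrt{n_N}}\Big)=\frac{w^T\widehat V_N}{2\sqrt{n_N}}+o\big(n_N^{-1/2}\big).
\]
The right-hand side tends to $0$, which is the strong consistency. After multiplication by $\sqrt{n_N}$, Corollary \ref{cor} and Slutsky's lemma give the limit law.
\end{proof}

\begin{remark}
Let $D$ be the $d\times2$ matrix with rows $(\log M,1)$. Then $w^T$ is the first row of $(D^TD)^{-1}D^T$, so $\sigma^2$ is the $(1,1)$ entry of $\frac14(D^TD)^{-1}D^TKD(D^TD)^{-1}$. This is how the matrix expression in \cite[Theorem 3]{LT} must be read. Also, the closed formula printed in \cite{LT} for the regression slope omits a factor $d$ before the first sum in both numerator and denominator (for $d=2$ the printed denominator is zero). With these factors restored, it is exactly \eqref{est}.
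\end{remark}

\begin{remark}
The Appendix is needed only for the Wasserstein rates. Propositions \ref{compare} and \ref{discrete}, the ordinary CLT and the identity $\E|n^{-1/2}\sum_{\ell\leq n}Y_\ell|^2=\operatorname{tr}K$ already give the Gaussian limits and the boundedness of $\E|\widehat V_N|$, and hence Theorem \ref{main}.
\end{remark}

\section{Appendix}

The following bound is known \cite[(3.5)]{Raic}. To keep the argument self-contained, we prove it by Lindeberg's replacement and induction on the number of summands. Here constants depend only on $d$ and the law of $Y_1$.

\begin{lemma}\label{iid}
Let $Y_1,Y_2,\dots$ be i.i.d.\ centred vectors in $\R^d$ with $\E|Y_1|^3<\infty$ and covariance $K$, possibly singular. Let $U_n=Y_1+\dots+Y_n$. Then
\[
d_W\big(n^{-1/2}U_n,\mathcal N(0,K)\big)\leq Cn^{-1/2}\qquad\text{for all }n\geq1.
\]
\end{lemma}

\begin{proof}
The case $K=0$ is trivial. Otherwise $Y_1$ lies almost surely in the range of $K$. Restricting to this subspace and changing variables linearly, we may assume that $K$ is the identity. Let $G$ be a standard Gaussian vector, with density $\varphi$, independent of the $Y_\ell$. We must show that the finite numbers $\delta_n=d_W(U_n,\sqrt n\,G)$ are bounded. We put $U_0=0$, so that $\delta_0=0$.

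Let $h$ be $1$-Lipschitz and $h_s(x)=\E[h(x+\sqrt s\,G)]$ for $s>0$. Then $|h_s-h|\leq\sqrt{sd}$ and $\E[h_s(x+\sqrt r\,G)]=h_{s+r}(x)$. For any partial derivative $\partial^j$ of order $j\geq1$, since $\int\partial^j\varphi=0$,
\begin{equation}\label{smooth}
|\partial^jh_s(x)|=s^{-j/2}\left|\int_{\R^d}\big(h(x-\sqrt s\,z)-h(x)\big)\,\partial^j\varphi(z)\,dz\right|\leq C_j\,s^{(1-j)/2}.
\end{equation}

Fix $n\geq1$ and $t\geq1$, and put $g_k(x)=\E[h_{t+n-k}(x+U_{k-1})]$ for $1\leq k\leq n$. We have $\E[g_k(Y_k)]=\E[h_{t+n-k}(U_k)]$ and $\E[g_k(G)]=\E[h_{t+n-k+1}(U_{k-1})]$. Telescoping gives
\begin{equation}\label{tele}
\E[h_t(U_n)]-\E[h_t(\sqrt n\,G)]=\sum_{k=1}^n\E[g_k(Y_k)-g_k(G)].
\end{equation}
The moments of $Y_k$ and $G$ agree up to order two. By Taylor's formula at $0$, the $k$th term is therefore bounded in absolute value by $C\sup|\partial^3g_k|$, the supremum being over all points and all third-order partial derivatives.

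By \eqref{smooth} with $j=4$, the function $\partial^3h_{t+n-k}$ is Lipschitz with constant $C(t+n-k)^{-3/2}$. Replacing $U_{k-1}$ by $\sqrt{k-1}\,G$ in $\partial^3g_k(x)$, and then using \eqref{smooth} with $j=3$, we get
\[
|\partial^3g_k(x)|\leq|\partial^3h_{t+n-1}(x)|+\frac{C\,\delta_{k-1}}{(t+n-k)^{3/2}}\leq\frac Cn+\frac{C\,\delta_{k-1}}{(t+n-k)^{3/2}}.
\]
Insert this in \eqref{tele}, use $\sum_{i\geq0}(t+i)^{-3/2}\leq3t^{-1/2}$ and $|h_t-h|\leq\sqrt{td}$, and take the supremum over $h$. This yields
\[
\delta_n\leq2\sqrt{td}+C_0+\frac{C_0}{\sqrt t}\max_{k<n}\delta_k ,
\]
with $C_0\geq1$ independent of $n$ and $t$. Choose $t=4C_0^2$, so that the coefficient of the maximum is $\frac12$. By induction, $\delta_n\leq2(2\sqrt{td}+C_0)$ for every $n$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{A} A. Ayache. Lower bound for local oscillations of Hermite processes. \emph{Stochastic Process. Appl.} 130 (2020), 4593--4607.

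\bibitem{ALT} A. Ayache, L. Loosveldt and C. A. Tudor. Modified weighted power variations of the Hermite process and applications to integrated volatility. arXiv:2601.02025 (2026).

\bibitem{AT} A. Ayache and C. A. Tudor. Asymptotic normality for a modified quadratic variation of the Hermite process. \emph{Bernoulli} 30 (2024), 1154--1176.

\bibitem{BT} J.-M. Bardet and C. A. Tudor. A wavelet analysis of the Rosenblatt process: chaos expansion and estimation of the self-similarity parameter. \emph{Stochastic Process. Appl.} 120 (2010), 2331--2362.

\bibitem{Berg} H. Bergstr\"om. On the central limit theorem in the space $R_k$, $k>1$. \emph{Skand. Aktuarietidskr.} 28 (1945), 106--127.

\bibitem{BHS} I. Berkes, S. H\"ormann and J. Schauer. Split invariance principles for stationary processes. \emph{Ann. Probab.} 39 (2011), 2441--2473.

\bibitem{Bonis} T. Bonis. Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. \emph{Probab. Theory Related Fields} 178 (2020), 827--860.

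\bibitem{CTV} A. Chronopoulou, C. A. Tudor and F. G. Viens. Self-similarity parameter estimation and reproduction property for non-Gaussian Hermite processes. \emph{Commun. Stoch. Anal.} 5 (2011), 161--185.

\bibitem{DL} L. Daw and L. Loosveldt. Wavelet methods to study the pointwise regularity of the generalized Rosenblatt process. \emph{Electron. J. Probab.} 27 (2022).

\bibitem{HK} S. H\"ormann and P. Kokoszka. Weakly dependent functional data. \emph{Ann. Statist.} 38 (2010), 1845--1884.

\bibitem{LT} L. Loosveldt and C. A. Tudor. Modified wavelet variation for the Hermite processes. arXiv:2403.05140. Numbering and comments refer to the version of March 2024.

\bibitem{Raic} M. Rai\v{c}. A multivariate central limit theorem for Lipschitz and smooth test functions. arXiv:1812.08268 (2018).

\bibitem{Tudor} C. A. Tudor. \emph{Non-Gaussian Selfsimilar Stochastic Processes}. Springer, 2023.

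\end{thebibliography}

\end{document}
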